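\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{E}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Hyp}[1]{\textbf{H\ref{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\title{A Short Proof of the Generalization Error Formula for Random Feature Regression with Arbitrary Data-Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
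This paper gives a short proof of the theorem of Morisset, Durmus and Hardy on the test error of feature regression with data augmentation in the proportional regime. We center the estimator at its deterministic equivalent and remove a single training sample. Their formula then appears as the main term of an exact identity. No deterministic equivalent of a resolvent is needed, and the only result we quote is Burkholder's inequality. The error bound improves from $\lambda^{-9/2}n^{-1/2}$ to $\lambda^{-4}n^{-1/2}$, and to $\lambda^{-3}n^{-1/2}$ for label-preserving schemes. We also spell out the normalizations that the original proof uses implicitly, and show that the statement fails without them.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data augmentation (DA) trains a model on randomly transformed copies of its data. Its effect has been explained as a form of regularization \cite{Bishop,Lin} and as a reduction of variance by averaging over symmetries \cite{Chen}. Exact predictions in high dimension are harder to obtain, because a sample and its copies are dependent. They are available for logistic regression \cite{Mallory} and for precision matrix estimation \cite{MHD25}.

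For ridge regression on a fixed and possibly misspecified feature map, Morisset, Durmus and Hardy \cite[Theorem~1]{MDH} approximate the test error by a deterministic quantity, with an error of order $\lambda^{-9/2}n^{-1/2}$. Theirs is the only proof of this theorem that we know of. It writes the quadratic part of the risk as a derivative with respect to a complex perturbation of the resolvent. Concentration is proved uniformly on a contour, using nets and Lipschitz extensions. Three successive deterministic equivalents are then derived with the Hanson--Wright inequality, the last by removing two samples, and Cauchy's formula gives the result. Differentiating a perturbed resolvent is also a standard route without augmentation \cite{Hastie,Cheng}. Another route, taken in \cite{Schroeder,Misiakiewicz}, is to find deterministic equivalents for products of resolvents.

We work with the estimator instead of its resolvent. Its deviation from the claimed equivalent is an average of $n$ exchangeable terms, so the expected risk can be computed from one of them. The individual tools are classical. Leave-one-out expansions of high-dimensional estimators go back to \cite{EKBBLY}, and are developed in \cite{Louart} under a concentration hypothesis on each sample. The martingale treatment of resolvent traces is textbook material \cite{BaiSilverstein}. Controlling a quadratic form through its square root is a device of \cite{ElKaroui}, and dilation factors defined through the expected resolvent are used in \cite{LouartCouillet}. The formula itself, including its $2\times2$ dilation matrices, is due to \cite{MDH}. The paper makes three contributions.

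\begin{itemize}
\item We prove the theorem of \cite{MDH} by removing one sample. The proof uses no complex analysis, net, Hanson--Wright inequality or resolvent equivalent, and no lemma of \cite{MDH}.
\item We bound every moment of the error, with a better power of $\lambda$ and no lower bound on $\lambda$. Whenever the original data have positive weight in the loss, the features may have arbitrary means.
\item We identify five quantities that the proof in \cite{MDH} treats as bounded. One-dimensional examples show that the printed statement is false if any one of these bounds is dropped.
\end{itemize}

\subsection{Notation}

The dimensions $d,p$ and the ridge parameter $\lambda>0$ may depend on the sample size $n\geq2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\Frob$ for the Frobenius norm and $\preceq$ for the semidefinite order. For a random matrix $\xi$, we set $\|\xi\|_{L^q}=\E[\|\xi\|^q]^{1/q}$, $\Cov(\xi)=\E[(\xi-\E\xi)(\xi-\E\xi)^\top]$ and $\Var(\xi)=\E\|\xi-\E\xi\|_\Frob^2$. Constants $c,c_q$ may change between occurrences. They depend only on $q$, on the weight $\alpha$ and on the constants in the assumptions below. For deterministic $t$,
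\[
\xi=O(t)\qquad\text{means}\qquad \|\xi\|_{L^q}\leq c_q\,t\quad\text{for every }q\geq1 .
\]
By the inequalities of Minkowski, H\"older and Jensen, such bounds can be added, multiplied and passed through conditional expectations. These operations need no independence.

\section{Settings}\label{sec:settings}

The model and assumptions \Hyp{h1}--\Hyp{h4} are those of \cite{MDH}. The training samples are $Z_i=(X_i,Y_i)\in\R^d\times\R$ for $1\leq i\leq n$, and $Z_0$ is an independent test sample with the same law.

\begin{assumption}\label{h1}
The $Z_i$ are i.i.d.\ and centered, and $Y_i=\theta_\star^\top\varphi_\star(X_i)+\varepsilon_i$ with $\varphi_\star:\R^d\to\R^{p_\star}$. The noise is sub-Gaussian with a bounded parameter, $\E[\varepsilon_i\mid X_i]=0$ and $\E[\varepsilon_i^2]=\sigma^2$.
\end{assumption}

The last two identities are the sense in which \cite{MDH} uses its noise assumption when expanding the risk. We need them only for that expansion, in Appendix~\ref{app:main}.

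Fix a feature map $\varphi:\R^d\to\R^p$ and a weight $\alpha\in[0,1]$. A DA scheme sends $z\in\R^d\times\R$ to $(\tau_x(z,\eta),\tau_y(z,\eta))$, where $\eta$ is independent of the data. The estimator $\hat\theta$ minimizes
\[
\frac{1-\alpha}{n}\sum_{i=1}^n\{Y_i-\theta^\top\varphi(X_i)\}^2
+\frac{\alpha}{n}\sum_{i=1}^n\E_\eta\bigl[\{\tau_y(Z_i,\eta)-\theta^\top\varphi(\tau_x(Z_i,\eta))\}^2\bigr]+\lambda\|\theta\|^2 .
\]
Its generalization error is the random variable
\[
\G=\Risk(\hat\theta),\qquad\text{where}\quad\Risk(\theta)=\E\bigl[\{\theta^\top\varphi(X_0)-Y_0\}^2\bigr].
\]
With $\Sigma=\E[\varphi(X_0)\varphi(X_0)^\top]$ and $\Gamma=\E[\varphi(X_0)Y_0]$, we have
\begin{equation}\label{eq:risk}
\Risk(\theta)-\Risk(\theta')=\{\Sigma(\theta+\theta')-2\Gamma\}^\top(\theta-\theta').
\end{equation}

The scheme enters only through the moments
\begin{align*}
\mu_x(z)&=\E[\varphi(\tau_x(z,\eta))], & \mu_y(z)&=\E[\tau_y(z,\eta)],\\
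\Lambda(z)&=\Cov[\varphi(\tau_x(z,\eta))], & \Omega(z)&=\Cov[\varphi(\tau_x(z,\eta)),\tau_y(z,\eta)].
\end{align*}
Let $\Lambda_n,\Omega_n$ be the averages of $\Lambda(Z_i),\Omega(Z_i)$ over the training set, and let $\ol\Lambda,\ol\Omega$ be their expectations. We pair each sample with its mean augmentation. With $W=\operatorname{Diag}(\sqrt{1-\alpha},\sqrt\alpha)$, set
\[
U_i=\bigl(\varphi(X_i),\mu_x(Z_i)\bigr)W\in\R^{p\times2},\qquad v_i=W\bigl(Y_i,\mu_y(Z_i)\bigr)^\top\in\R^2 .
\]
The normal equations then read
\begin{equation}\label{eq:estimator}
\hat\theta=R\Bigl(\frac1n\sum_{i=1}^nU_iv_i+\alpha\Omega_n\Bigr),\qquad
R=\Bigl(\frac1n\sum_{i=1}^nU_iU_i^\top+\alpha\Lambda_n+\lambda I\Bigr)^{-1}.
\end{equation}

\begin{assumption}\label{h2}
The ratio $p/n$ is bounded.
\end{assumption}

\begin{assumption}\label{h3}
If $f:\R^d\to\R$ is $1$-Lipschitz, then $f(X_1)-\E f(X_1)$ is $1$-sub-Gaussian. The maps $\varphi$ and $\varphi_\star$ have bounded Lipschitz constants.
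\end{assumption}

\begin{assumption}\label{h4}
The maps $\mu_x,\mu_y,\Lambda,\Omega$ have bounded Lipschitz constants, and $\Var(\Lambda(Z_1))+\Var(\Omega(Z_1))\leq c$.
\end{assumption}

It is enough that $\Lambda$ be Lipschitz for the operator norm, which is weaker than being so for the Frobenius norm. Finally, we record the normalization of the problem.

\begin{assumption}\label{h5}
The quantities $\lambda$, $\|\theta_\star\|$, $\sqrt\alpha\,|\E\mu_y(Z_1)|$ and $\alpha\|\ol\Omega\|$ are at most a constant $K$. If $\alpha=1$, so is $\|\Sigma\|$.
\end{assumption}

These bounds are not listed in \cite[Theorem~1]{MDH}, but its proof uses all of them. Appendix~C of \cite{MDH} bounds $\|\Sigma\|$, and the vector multiplying $R$ in \eqref{eq:estimator}, by constants. Appendix~E of \cite{MDH} absorbs into constants both $1+\sqrt\lambda$ and the concentration parameter of $Z_1$, which grows with $\|\theta_\star\|$. It also treats $U_i$ and $v_i$ as centered. We show in Appendix~\ref{app:necessity} that none of the five bounds can be omitted.

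\section{Main results}\label{sec:main}

The result of \cite{MDH} is phrased with the following notion from \cite{EKY}.

\begin{definition}
We write $\xi_n\prec_s t_n$ if, for all $\epsilon,k>0$, the inequality $\mathbb P(\xi_n\geq n^\epsilon t_n)\leq n^{-k}$ holds for all large $n$.
\end{definition}

By Markov's inequality, $\xi=O(t)$ implies $\|\xi\|\prec_s t$. Define the deterministic $2\times2$ dilation matrices
\begin{equation}\label{eq:dilation}
A=\frac1n\E[U_0^\top RU_0],\qquad B=(I+A)^{-1},\qquad
C=\frac1n\E[U_0^\top R\Sigma RU_0],\qquad D=BCB,
\end{equation}
and the population quantities
\begin{gather*}
\ol\Sigma=\E[U_0BU_0^\top],\qquad \ol\Gamma=\E[U_0Bv_0],\\
\ol\Sigma'=\E[U_0DU_0^\top],\qquad \ol\Gamma'=\E[U_0Dv_0],\qquad \ol\gamma=\E[v_0^\top Dv_0].
\end{gather*}
Integrating over $Z_0$ gives, in the notation of \cite{MDH}, $A=n^{-1}W\E[\mathrm A_{\alpha,\lambda}]W$ and $C=n^{-1}W\E[\mathrm C_{\alpha,\lambda}]W$. Hence $\mathrm B_{\alpha,\lambda}=WBW$ and $\mathrm D_{\alpha,\lambda}=WDW$, and the five population quantities are exactly those of \cite{MDH}. Set also $\Sigma_\star=\E[\varphi_\star(X_0)\varphi(X_0)^\top]$ and $\Sigma_{\star\star}=\E[\varphi_\star(X_0)\varphi_\star(X_0)^\top]$.

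\begin{theorem}\label{thm:main}
Let $\alpha\in[0,1]$ and $\lambda=\lambda_n>0$, and assume \Hyp{h1}--\Hyp{h5}. Define
\begin{align*}
\ol\theta&=(\ol\Sigma+\alpha\ol\Lambda+\lambda I)^{-1}(\ol\Gamma+\alpha\ol\Omega),\\
\ol\G&=\theta_\star^\top\Sigma_{\star\star}\theta_\star-2\theta_\star^\top\Sigma_\star\ol\theta+\ol\gamma
+\ol\theta^\top(\ol\Sigma'+\Sigma)\ol\theta-2\ol\theta^\top\ol\Gamma'+\sigma^2 .
\end{align*}
Then, for every $q\geq1$,
\begin{equation}\label{eq:main}
\|\G-\ol\G\|_{L^q}\leq\frac{c_q}{\sqrt n}\Bigl(\frac1{\lambda^3}+\frac{\alpha^2\|\ol\Omega\|^2}{\lambda^4}\Bigr).
\end{equation}
In particular, the conclusion of \cite[Theorem~1]{MDH} holds:
\begin{equation}\label{eq:source}
|\G-\ol\G|\prec_s\frac1{\lambda^{9/2}\sqrt n}+\frac{\|\theta_\star\|}{\lambda^{7/2}\sqrt n}.
\end{equation}
\end{theorem}

The proof is completed in Appendix~\ref{app:main}. A label-preserving scheme has $\Omega=0$, so only the first term of \eqref{eq:main} remains in that case.

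The formula for $\ol\G$ becomes shorter in terms of the residuals $\ol r_i=v_i-U_i^\top\ol\theta$. It is $\Risk(\ol\theta)+\E[\ol r_1^\top D\ol r_1]$, the risk of $\ol\theta$ plus a variance term, and this is the form we prove. Let $\tilde\theta$ and $Q$ be defined like $\hat\theta$ and $R$ in \eqref{eq:estimator}, with $\ol\Lambda,\ol\Omega$ in place of $\Lambda_n,\Omega_n$. Set
\[
s=\frac1{\sqrt\lambda}+\frac{\alpha\|\ol\Omega\|}{\lambda},\qquad \delta=\frac1{\lambda\sqrt n}.
\]
Here $s$ bounds the size of $\tilde\theta$ and $\ol\theta$, and $\delta$ is the small parameter.

\begin{proposition}\label{prop:main}
Under \Hyp{h1}--\Hyp{h5}:
\begin{enumerate}
\item $\G-\E[\Risk(\tilde\theta)]=O(\delta s^2/\lambda)$;
\item $\bigl|\E[\Risk(\tilde\theta)]-\Risk(\ol\theta)-\E[\ol r_1^\top D\ol r_1]\bigr|\leq c\,\delta s^2/\lambda$.
\end{enumerate}
\end{proposition}

The first item holds because each sample has a small effect on the risk (Appendix~\ref{app:concentration}). The second is proved in Appendix~\ref{app:mean} from the exact identity
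\[
\tilde\theta-\ol\theta=\frac1n\sum_{i=1}^nQ\bigl(U_i\ol r_i-\E[U_1B\ol r_1]\bigr).
\]
We insert it in the last factor of \eqref{eq:risk} only, and keep the term $i=1$ by exchangeability. That term is almost centered given the other samples. So the other factor contributes only through its dependence on $Z_1$, which is explicit and produces $D$. Expanding one factor rather than both is what spares us the removal of a second sample.

\section{Conclusion}

The generalization error formula of \cite{MDH} follows from exchangeability, one rank-two update and a martingale inequality. The resolvent is used only through its norm and the two $2\times2$ matrices $A$ and $C$. As in \cite{MDH}, these matrices are defined by expectations over the training set. We do not claim that the powers of $\lambda$ in \eqref{eq:main} are optimal.

\appendix

\section{Necessity of H5}\label{app:necessity}

This appendix is not used in the proof. Take $d=p=p_\star=1$, $\alpha=1$, $\varepsilon_i=0$, and let $X_i$ and $\eta$ be standard Gaussian. By default, $\varphi=\varphi_\star=\mathrm{id}$, $\theta_\star=\lambda=1$ and $(\tau_x,\tau_y)=(x,y)$. Each row below changes these defaults so that \Hyp{h1}--\Hyp{h4} hold and exactly one bound of \Hyp{h5} fails. The value of $\G$ is computed from \eqref{eq:estimator}, with $\nu_k=n^{-1}\sum_iX_i^k$.

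\begin{center}
\begin{tabular}{lllll}
\toprule
Unbounded & Change & $\G$ & $f_n$ & Order of \eqref{eq:source}\\
\midrule
$\lambda$ & $\lambda=n$ & $(1+\nu_2/n)^{-2}$ & $n^{-3/2}$ & $n^{-4}$\\
$\theta_\star$ & $\theta_\star=n$ & $n^2/(1+\nu_2)^2$ & $n^{3/2}$ & $n^{1/2}$\\
$\E\mu_y$ & $\theta_\star=0$, $\tau_y=n$ & $n^2\nu_1^2/(1+\nu_2)^2$ & $n$ & $n^{-1/2}$\\
$\ol\Omega$ & $\theta_\star=0$, $\tau_x=x+\eta$, $\tau_y=n\eta$ & $n^2/(2+\nu_2)^2$ & $n^{3/2}$ & $n^{-1/2}$\\
$\Sigma$ & $\varphi(x)=x+n$, $\tau_x=x-n$ & $(1+n^2\nu_2^2)/(1+\nu_2)^2$ & $n^{3/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

Let $g_n$ be the value of $\G$ at $(\nu_1,\nu_2)=(0,1)$. By the central limit theorem and Taylor's formula, $(\G-g_n)/f_n$ converges in law. The limit is $\chi_1^2/4$ in the third row and a non-degenerate Gaussian in the others. So no deterministic sequence approximates $\G$ within $o(f_n)$ in probability. In each row $f_n$ exceeds the last column by a power of $n$, and \eqref{eq:source} fails whatever the value of $\ol\G$.

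\section{Technical preliminaries}\label{app:prelim}

From now on \Hyp{h1}--\Hyp{h5} are in force. We use $\lambda\leq c$, $s\geq1/c$ and $\lambda s^2\geq1$ without comment.

\subsection{Concentration of measure}

\begin{lemma}[One sample]\label{lem:one}
If $f:\R^d\times\R\to\R$ is $L$-Lipschitz, then $f(Z_1)-\E f(Z_1)=O(L)$.
\end{lemma}

\begin{proof}
The map $x\mapsto f(x,\theta_\star^\top\varphi_\star(x))$ is $cL$-Lipschitz, so \Hyp{h3} applies to it. Its value at $X_1$ differs from $f(Z_1)$ by at most $L|\varepsilon_1|=O(L)$.
\end{proof}

Burkholder's inequality \cite{Burkholder} states that, for $q\geq2$, every finite real martingale difference sequence satisfies $\|\sum_id_i\|_{L^q}\leq c_q\|(\sum_id_i^2)^{1/2}\|_{L^q}$, with $c_q$ depending only on $q$. The next two lemmas are standard consequences; see \cite{BBLM} and \cite{Yurinskii} respectively for the ideas.

\begin{lemma}[Many samples]\label{lem:many}
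Let $F$ be an integrable real function of $Z_1,\dots,Z_k$. Suppose that $F-F_i=O(t)$ uniformly in $i$, where $F_i$ is a function of the samples other than $Z_i$. Then $F-\E F=O(t\sqrt k)$.
\end{lemma}

\begin{proof}
The increment $d_i=\E[F\mid Z_1,\dots,Z_i]-\E[F\mid Z_1,\dots,Z_{i-1}]$ is unchanged if $F$ is replaced by $F-F_i$. Thus $d_i=O(t)$ and $\sum_id_i^2=O(kt^2)$. Apply Burkholder's inequality.
\end{proof}

\begin{lemma}[Averages]\label{lem:average}
Let $H$ be a matrix-valued map which is $c$-Lipschitz for the operator norm, with $\Var(H(Z_1))\leq ct^2$ and $t\geq1$. Then $k^{-1}\sum_{i=1}^kH(Z_i)-\E H(Z_1)=O(t/\sqrt k)$.
\end{lemma}

\begin{proof}
We may assume $\E H(Z_1)=0$. Lemma~\ref{lem:one}, applied to $\|H\|$, gives $H(Z_i)=O(t)$. So deleting one term changes $F=\|\sum_iH(Z_i)\|$ by $O(t)$. Also $(\E F)^2\leq k\Var(H(Z_1))\leq ckt^2$. Lemma~\ref{lem:many} gives $F=O(t\sqrt k)$.
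\end{proof}

Since $U_1$ and $v_1$ are $c$-Lipschitz functions of $Z_1$, these lemmas give
\begin{equation}\label{eq:basic}
Y_1,\,v_1=O(1),\qquad \Cov(U_1)\preceq cI,\qquad \Lambda_n-\ol\Lambda,\ \Omega_n-\ol\Omega=O(n^{-1/2}).
\end{equation}

\subsection{Normalization of the features}

A change of variables takes care of the mean $M=\E U_1$, which may be large. Let $S=I+\E[U_1U_1^\top]$ and $\ol U=(n-1)^{-1}\sum_{i\geq2}U_i$. As $\Var(U_1)\leq cp\leq cn$, Lemma~\ref{lem:average} gives $\ol U-M=O(1)$. Moreover,
\[
S\preceq cI+MM^\top\preceq\bigl(c+2\|\ol U-M\|^2\bigr)I+2\,\ol U\,\ol U^\top,
\qquad \ol U\,\ol U^\top\preceq\frac2n\sum_{i\geq2}U_iU_i^\top .
\]
Hence there is a random scalar $\kappa=O(1)$ such that
\begin{equation}\label{eq:kappa}
\lambda S\preceq\kappa\Bigl(\frac1n\sum_{i\geq2}U_iU_i^\top+\lambda I\Bigr).
\end{equation}
We also have $\Sigma\preceq cS$. This follows from $(1-\alpha)\Sigma\preceq S$ if $\alpha<1$, and from \Hyp{h5} if $\alpha=1$.

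Now replace $\varphi$ by $S^{-1/2}\varphi$ and the ridge matrix $\lambda I$ by $\lambda S^{-1}$. Then $U_i$ becomes $S^{-1/2}U_i$, the resolvent $R$ becomes $S^{1/2}RS^{1/2}$, and $\hat\theta,\tilde\theta,\ol\theta$ are multiplied by $S^{1/2}$. Their risks, the residuals $\ol r_i$ and the matrices \eqref{eq:dilation} do not change. Since $S\succeq I$, the assumptions and \eqref{eq:basic} remain valid. We prove Proposition~\ref{prop:main} in these coordinates, keeping the same symbols and the original values of $S$ and $s$. Thus
\begin{equation}\label{eq:white}
\E[U_1U_1^\top]+S^{-1}=I,\qquad \|\Sigma\|+\|\Gamma\|\leq c,
\end{equation}
where the bound on $\Gamma$ comes from Cauchy--Schwarz. With $P=\alpha\ol\Lambda+\lambda S^{-1}$ and $w=\alpha\ol\Omega$, we have
\begin{equation}\label{eq:frozen}
Q=\Bigl(\frac1n\sum_{i=1}^nU_iU_i^\top+P\Bigr)^{-1},\qquad
\tilde\theta=Q\Bigl(\frac1n\sum_{i=1}^nU_iv_i+w\Bigr),\qquad \|w\|\leq\lambda s .
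\end{equation}

\subsection{Removing one sample}

Write $U,v,\ol r$ for $U_1,v_1,\ol r_1$, and let $\E_1$ denote integration over $Z_1$ alone. Define $Q_-$ and $\theta_-$ by deleting the terms $i=1$ from \eqref{eq:frozen}, keeping the factor $1/n$. Inequality \eqref{eq:kappa} yields
\begin{equation}\label{eq:resolvent}
R,\ Q,\ Q_-=O(1/\lambda).
\end{equation}
Set
\[
r_-=v-U^\top\theta_-,\qquad \Delta=\tilde\theta-\theta_-,\qquad \hat A=\frac1nU^\top Q_-U,\qquad \hat B=(I+\hat A)^{-1}.
\]
Both $B$ and $\hat B$ lie between $0$ and $I$. From $Q^{-1}=Q_-^{-1}+n^{-1}UU^\top$ we obtain
\begin{equation}\label{eq:loo}
Q_--Q=\frac1nQUU^\top Q_-,\qquad QU=Q_-U\hat B,\qquad \Delta=\frac1nQUr_- .
\end{equation}
The second identity is the first multiplied on the right by $U$. The third follows by subtracting the normal equations of $\tilde\theta$ and $\theta_-$.

\begin{lemma}[Effect of one sample]\label{lem:loo}
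We have
\[
\tilde\theta,\ \theta_-,\ r_-=O(s),\qquad QU=O\bigl(\sqrt{n/\lambda}\bigr),\qquad \Delta=O\bigl(s/\sqrt{n\lambda}\bigr).
\]
If a vector $a=O(t)$ is a function of $Z_2,\dots,Z_n$, then $a^\top U=O(t)$ and $a^\top QU=O(t/\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:white}, $\|\E U\|\leq1$. Applying Lemma~\ref{lem:one} conditionally on $a$ therefore gives $a^\top U=O(t)$. It follows that $a^\top QU=(Q_-a)^\top U\hat B=O(t/\lambda)$.

Let $\mathbf U=n^{-1/2}(U_1,\dots,U_n)\in\R^{p\times2n}$. Since $Q\mathbf U\mathbf U^\top Q\preceq Q$, we have $Q\mathbf U=O(\lambda^{-1/2})$. This bounds $QU$, and gives
\[
\|\tilde\theta\|\leq\|Q\mathbf U\|\Bigl(\frac1n\sum_i\|v_i\|^2\Bigr)^{1/2}+\|Q\|\,\|w\|=O(s).
\]
The same argument bounds $\theta_-$. Taking $a=\theta_-$ then bounds $r_-$, and \eqref{eq:loo} bounds $\Delta$.
\end{proof}

\section{Concentration of the generalization error}\label{app:concentration}

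\begin{proof}[Proof of Proposition~\ref{prop:main}, item 1]
Subtracting the normal equations of $\hat\theta$ and $\tilde\theta$, and using \eqref{eq:basic} and \eqref{eq:resolvent}, we get
\[
\hat\theta-\tilde\theta=\alpha R\bigl\{\Omega_n-\ol\Omega-(\Lambda_n-\ol\Lambda)\tilde\theta\bigr\}=O(\delta s).
\]
In particular $\hat\theta=O(s/\lambda)$, so \eqref{eq:risk} gives $\G-\Risk(\tilde\theta)=O(\delta s^2/\lambda)$. Next, by \eqref{eq:risk}, \eqref{eq:loo} and Lemma~\ref{lem:loo},
\[
\Risk(\tilde\theta)-\Risk(\theta_-)=\frac2n(\Sigma\theta_--\Gamma)^\top QUr_-+\Delta^\top\Sigma\Delta=O\Bigl(\frac{s^2}{n\lambda}\Bigr).
\]
By symmetry the same bound holds when any other sample is removed. Lemma~\ref{lem:many} gives $\Risk(\tilde\theta)-\E[\Risk(\tilde\theta)]=O(\delta s^2)$.
\end{proof}

\section{Deterministic equivalent of the mean error}\label{app:mean}

We first bound $\ol\theta$, then compare the dilation matrices with their one-sample versions, and finally compute the mean. Since $\E\|U\|_\Frob^2\leq p$ by \eqref{eq:white}, the bound \eqref{eq:resolvent} gives
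\begin{equation}\label{eq:AC}
\|A\|\leq c/\lambda,\qquad\|C\|\leq c/\lambda^2 .
\end{equation}

\begin{lemma}[Size of the equivalent]\label{lem:size}
We have $\|\ol\theta\|\leq cs$, $\ol r=O(s)$ and $\E\|B\ol r\|^2\leq\E[\ol r^\top B\ol r]\leq c\lambda s^2$.
\end{lemma}

\begin{proof}
The vector $\ol\theta=(\ol\Sigma+P)^{-1}(\ol\Gamma+w)$ minimizes $J(\theta)-2w^\top\theta$, where
\[
J(\theta)=\E[(v-U^\top\theta)^\top B(v-U^\top\theta)]+\theta^\top P\theta .
\]
Comparison with $\theta=0$ gives $J(\ol\theta)\leq c+2\lambda s\|\ol\theta\|$. We have $P\succeq\lambda S^{-1}$, and $B\succeq(\lambda/c)I$ by \eqref{eq:AC}. So, by \eqref{eq:white},
\[
\|\ol\theta\|^2=\E\|v-\ol r\|^2+\ol\theta^\top S^{-1}\ol\theta\leq c+cJ(\ol\theta)/\lambda\leq cs^2+cs\|\ol\theta\| .
\]
Hence $\|\ol\theta\|\leq cs$ and $J(\ol\theta)\leq c\lambda s^2$. The remaining claims follow from Lemma~\ref{lem:loo} and $B^2\preceq B$.
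\end{proof}

Let $\hat C=n^{-1}U^\top Q_-\Sigma Q_-U$ and $\hat D=n^{-1}U^\top Q\Sigma QU$. By \eqref{eq:loo}, $\hat D=\hat B\hat C\hat B$. We will also use the identity
\begin{equation}\label{eq:B}
\hat B-B=-\hat B(\hat A-A)B .
\end{equation}

\begin{lemma}[Dilation matrices]\label{lem:dilation}
If $\delta\leq1$, then $\hat A-A=O(\delta)$, $D\preceq(c/\lambda)B$ and $\hat D-D=O(\delta/\lambda)$.
\end{lemma}

\begin{proof}
We treat $\hat A$ and $\hat C$ together. Let either $f(N)=N$ and $t=\lambda^{-1}$, or $f(N)=N\Sigma N$ and $t=\lambda^{-2}$. Fix a unit vector $x\in\R^2$, and put $u=Ux$ and $V=\E[uu^\top]\preceq I$. We claim that consecutive terms of the list
\[
u^\top f(Q_-)u,\qquad \tr(Vf(Q_-)),\qquad \E\tr(Vf(Q)),\qquad \E\tr(Vf(R))
\]
differ by $O(t\sqrt n)$.
\begin{enumerate}
\item Let $g=\|f(Q_-)^{1/2}u\|$, so that the first two terms are $g^2$ and $\E_1[g^2]$. As a function of $Z_1$, $g$ is $c\|f(Q_-)\|^{1/2}$-Lipschitz, so $g-\E_1g=O(\sqrt t)$ by Lemma~\ref{lem:one}. Also $(\E_1g)^2\leq p\|f(Q_-)\|=O(nt)$. Hence $g^2-(\E_1g)^2=O(t\sqrt n)$. Subtracting the $\E_1$-mean of this expression gives $g^2-\E_1[g^2]=O(t\sqrt n)$.

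\item The matrix $f(Q)-f(Q_-)$ has norm $O(t)$, and rank at most $4$ by \eqref{eq:loo}. So removing a sample changes $\tr(Vf(Q))$ by $O(t)$. Lemma~\ref{lem:many} now bounds the second difference.

\item From $Q-R=\alpha Q(\Lambda_n-\ol\Lambda)R$ we get $\|f(Q)-f(R)\|_\Frob\leq O(t/\lambda)\,\|\Lambda_n-\ol\Lambda\|_\Frob$. We have $\|V\|_\Frob\leq\sqrt p$, and $\E\|\Lambda_n-\ol\Lambda\|_\Frob^2\leq c/n$ by \Hyp{h4}. By Cauchy--Schwarz, the third difference is at most $ct/\lambda=ct\delta\sqrt n\leq ct\sqrt n$.
\end{enumerate}
Dividing by $n$ and polarizing in $x$ gives $\hat A-A=O(\delta)$ and $\hat C-C=O(\delta/\lambda)$.

Next, $Q_-\Sigma Q_-\preceq c\|Q_-\|Q_-$ implies $\hat C\preceq c\|Q_-\|(A+\|\hat A-A\|I)$. Taking expectations and using $\delta\leq1$, we get $C\preceq(c/\lambda)(I+A)$, that is, $D\preceq(c/\lambda)B$. Finally, \eqref{eq:B} gives
\[
\hat D-D=\hat B(\hat C-C)B-\hat D(\hat A-A)B-\hat B(\hat A-A)D .
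\]
Each term is $O(\delta/\lambda)$, because $\|D\|\leq c/\lambda$ and, by Lemma~\ref{lem:loo}, $\hat D=O(1/\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}, item 2]
By Lemmas~\ref{lem:loo} and~\ref{lem:size} and by \eqref{eq:AC}, each of $\E[\Risk(\tilde\theta)]$, $\Risk(\ol\theta)$ and $\E[\ol r^\top D\ol r]\leq\|C\|\,\E\|B\ol r\|^2$ is at most $cs^2/\lambda$. This settles the case $\delta>1$, so assume $\delta\leq1$. By \eqref{eq:white} and Cauchy--Schwarz, every random $\xi\in\R^2$ satisfies
\begin{equation}\label{eq:CS}
\|\E[U\xi]\|\leq\|\xi\|_{L^2}.
\end{equation}

\medskip\noindent\emph{Step 1: reduction to one sample.}
Let $m=\E[UB\ol r]$. By \eqref{eq:CS} and Lemma~\ref{lem:size}, $\|m\|\leq\|B\ol r\|_{L^2}\leq c\sqrt\lambda\,s$. The definition of $\ol\theta$ says that $m=P\ol\theta-w$. Hence \eqref{eq:frozen} gives
\[
Q^{-1}(\tilde\theta-\ol\theta)=\frac1n\sum_{i=1}^n(U_i\ol r_i-m).
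\]
Let $b$ be a square-integrable random vector which, like $Q$, is a symmetric function of the training samples. By exchangeability,
\begin{equation}\label{eq:exchange}
\E[b^\top(\tilde\theta-\ol\theta)]=\E[b^\top T],\qquad\text{where}\quad T=Q(U\ol r-m).
\end{equation}

\medskip\noindent\emph{Step 2: $T$ is almost centered given the other samples.}
By \eqref{eq:loo} and \eqref{eq:B},
\[
T=Q_-(UB\ol r-m)-QU\Bigl\{(\hat A-A)B\ol r-\frac1nU^\top Q_-m\Bigr\}.
\]
The first term has $\E_1$-mean zero. Let $a=O(t)$ be a function of $Z_2,\dots,Z_n$. Lemmas~\ref{lem:loo} and~\ref{lem:dilation} give $a^\top QU=O(t/\lambda)$, $\hat A-A=O(\delta)$ and $n^{-1}U^\top Q_-m=O(\delta\|m\|)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:centered}
|\E[a^\top T]|\leq\frac{ct\delta}{\lambda}\,\|B\ol r\|_{L^2}\leq\frac{ct\delta s}{\sqrt\lambda}.
\end{equation}
Take for $a=b$ a deterministic unit vector in \eqref{eq:exchange} and \eqref{eq:centered}. Since $\theta_-=\tilde\theta-\Delta$ and $\Delta=O(\delta s\sqrt\lambda)$, we obtain
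\begin{equation}\label{eq:bias}
\|\E\theta_--\ol\theta\|\leq c\,\delta s/\sqrt\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the risk.}
Now take $b=\Sigma(\tilde\theta+\ol\theta)-2\Gamma$. It splits as $b=a+\Sigma\Delta$, where $a=\Sigma(\theta_-+\ol\theta)-2\Gamma=O(s)$ does not involve $Z_1$. By \eqref{eq:risk} and \eqref{eq:exchange},
\[
\E[\Risk(\tilde\theta)]-\Risk(\ol\theta)=\E[a^\top T]+\E[\Delta^\top\Sigma QU\ol r]-\E[\Delta^\top\Sigma Qm].
\]
By \eqref{eq:loo}, $\Delta^\top\Sigma QU\ol r=r_-^\top\hat D\ol r$. Also $r_-=\ol r-U^\top(\theta_--\ol\theta)$, and $\theta_-$ is independent of $(U,\ol r)$. We arrive at the exact identity
\begin{align*}
\E[\Risk(\tilde\theta)]-\Risk(\ol\theta)-\E[\ol r^\top D\ol r]
={}&\E[a^\top T]-\E[\Delta^\top\Sigma Qm]\\
&+\E[r_-^\top(\hat D-D)\ol r]-(\E\theta_--\ol\theta)^\top\E[UD\ol r].
\end{align*}
We bound the four terms on the right in absolute value.
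\begin{itemize}
\item The first is at most $c\delta s^2/\sqrt\lambda$, by \eqref{eq:centered}.
\item The second is at most $c\cdot\delta s\sqrt\lambda\cdot\lambda^{-1}\cdot\sqrt\lambda\,s=c\delta s^2$.
\item The third is at most $c\delta s^2/\lambda$, since $r_-,\ol r=O(s)$ and $\hat D-D=O(\delta/\lambda)$.
\item For the fourth, Lemma~\ref{lem:dilation} gives $D^2\preceq\|D\|D\preceq c\lambda^{-2}B$. So $\|\E[UD\ol r]\|\leq\|D\ol r\|_{L^2}\leq cs/\sqrt\lambda$, by \eqref{eq:CS} and Lemma~\ref{lem:size}. With \eqref{eq:bias}, this term is at most $c\delta s^2/\lambda$.
\end{itemize}
Their sum is at most $c\delta s^2/\lambda$, as claimed.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We return to the original coordinates. By \Hyp{h1} and the definitions in Section~\ref{sec:main},
\begin{align*}
\Risk(\ol\theta)&=\theta_\star^\top\Sigma_{\star\star}\theta_\star-2\theta_\star^\top\Sigma_\star\ol\theta+\ol\theta^\top\Sigma\ol\theta+\sigma^2,\\
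\E[\ol r_1^\top D\ol r_1]&=\ol\gamma-2\ol\theta^\top\ol\Gamma'+\ol\theta^\top\ol\Sigma'\ol\theta .
\end{align*}
These two lines add up to $\ol\G$. Proposition~\ref{prop:main} therefore gives $\G-\ol\G=O(s^2/(\lambda^2\sqrt n))$, which is \eqref{eq:main}. By \Hyp{h5}, the right-hand side of \eqref{eq:main} is at most $c_q\lambda^{-9/2}n^{-1/2}$, and Markov's inequality yields \eqref{eq:source}. \qed

\medskip
Every constant in the proof is obtained from those of the assumptions by finitely many sums, products and roots. Thus $c_q$ is bounded by a polynomial in $K$, and \eqref{eq:source} also holds when $K=n^{o(1)}$.

\end{document}
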